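# Density Estimation under Myerson Regularity in Heterogeneous Two-Bidder Auctions: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In homogeneous second-price auctions, Myerson regularity yields a cube-root consistent estimator of the value density (Xie, 2023). We determine how far this extends when values share an unobserved additive auction effect that is bounded and has mean zero. Consider regular densities on $[0,1]$, of uniformly bounded variation, whose maximum is at most $\rho$ times their minimum. With $n$ auctions and two bidders in each, the minimax $L^1$ risk has exact order $n^{-1/5}$ for $1<\rho<2$, $(\log n)^{-4}$ for $\rho=2$, $(\log n)^{-2}$ for $2<\rho<\infty$, and $(\log n)^{-1}$ when the ratio is unrestricted. Without regularity, the order is $(\log n)^{-2}$ for every $1<\rho<\infty$. Regularity is therefore as useful as a Lipschitz bound below the ratio two, and does not improve the rate above it. For finite $\rho$, a third bidder restores a polynomial rate.

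**Keywords:** Myerson regularity, Unobserved heterogeneity, Repeated measurements, Minimax lower bound, Phase transition.

## 1 Introduction

The density of private values determines virtual values, and through them the design of optimal auctions. Bids in second-price auctions reveal values, so they are a natural source of data on this density. Xie (2023) proposed estimating it from the regularity condition of Myerson (1981), without smoothing. The resulting Grenander-type estimator converges at the rate $n^{-1/3}$, the same rate that a bound on the first derivative provides.

That analysis pools bids across auctions assumed to be identical. In practice, objects differ in ways that bidders see and the researcher does not. The usual remedy is to write each value as an auction effect plus a private component, and to separate the two by using two bids from the same auction. This paper asks whether regularity can still stand in for smoothness in that model.

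The answer depends on whether the density is allowed to double. Suppose that each auction has two bidders and that the auction effect is bounded and centered. Suppose also that the private component has a regular density on $[0,1]$, with total variation below a fixed bound and with maximum at most $\rho$ times its minimum. For $1<\rho<2$, the minimax $L^1$ rate is $n^{-1/5}$, as it is under a Lipschitz bound. For $2<\rho<\infty$, it is $(\log n)^{-2}$, as it is with no shape restriction. At $\rho=2$, it is $(\log n)^{-4}$. The upper and lower bounds match up to constants.

Our main contribution is the construction behind the logarithmic lower bounds. It uses continuously differentiable regular densities that are bounded away from zero, and it applies even if the distribution of the auction effect is known. It also limits how much heterogeneity the cube-root rate can tolerate. With two bidders and $\rho>2$, no estimator retains that rate uniformly unless the range of the auction effect is $O(n^{-1/3}\log^2 n)$.

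Deconvolution of auction data was developed by Li, Perrigne and Vuong (2000) and Krasnokutskaya (2011); see Haile and Kitamura (2019) for a survey. It rests on the identity of Kotlarski (1967). The rates of Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022) require nonvanishing characteristic functions, which excludes even the uniform density. Neumann (2007) allows zeros and proves consistency. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow arbitrary zeros and obtain a minimax logarithmic rate for the density of a compactly supported common component. Our target is the private component, and we make no assumption on its characteristic function. To our knowledge, the threshold and the rates at and above it are new.

The proofs borrow several ideas. A signal with a dominant initial impulse is minimum phase, and is determined by its autocorrelation; see Huang, Eldar and Sidiropoulos (2016) and Bendory, Beinert and Eldar (2017). We show that regularity supplies such an impulse when $\rho<2$. The exponent in $(\log n)^{-2}$ is a continuous relative of a result of Borwein, Erdélyi and Kós (1999): a polynomial of degree $k$ with bounded coefficients and constant term one can vanish at $1$ to order about $\sqrt k$. The lower bound for an unrestricted ratio uses an oscillating perturbation of the kind familiar from supersmooth deconvolution (Fan, 1991).

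## 2 The model and the estimators

There are $n$ independent second-price auctions, each with a fixed number $N\ge2$ of bidders. Bidders know their own values and bid truthfully. The researcher observes
$$V_{ij}=Z_i+X_{ij},\qquad i\le n,\quad j\le N.$$
The $X_{ij}$ are iid with distribution function $F$ and density $f$ on $[0,1]$. The $Z_i$ are iid and independent of the $X_{ij}$. Their distribution $H$ belongs to $\mathcal H_\sigma$, the set of mean-zero distributions on $[-\sigma,\sigma]$, where $0\le\sigma\le1$. A known constant can be added to make all values positive. The model of Xie (2023) is the case $\sigma=0$.

**Assumption 1 (Myerson regularity).** The virtual value $x-(1-F(x))/f(x)$ is nondecreasing on $(0,1)$.

**Assumption 2.** The density $f$ is continuously differentiable on $[0,1]$ and positive on $(0,1)$, with $\int_0^1|f'|\le M$ and $\max f\le\rho\min f$.

Here $M\ge10$ is fixed and $1<\rho\le\infty$. The value $\rho=\infty$ means that the last condition is dropped. Regularity is invariant under shifts, so Assumption 1 says that values are regular within each auction. Under Assumption 2, it is equivalent to
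$$2f^2+(1-F)f'\ge0. \tag{1}$$

Let $\mathcal D_\rho$ be the set of densities satisfying Assumption 2. Let $\mathcal F_\rho$ consist of its regular members, and $\mathcal L_\rho$ of its members with $|f'|\le L$, for a fixed $L\ge1$. The minimax risk over a class $\mathcal G$ is
$$\mathcal R_n(\mathcal G)=\inf_{\tilde f_n}\ \sup_{f\in\mathcal G,\,H\in\mathcal H_\sigma}\mathbb E\|\tilde f_n-f\|_1 .$$
We use integrated loss because a regular density can rise arbitrarily steeply on either side of a given point. The pointwise minimax risk over $\mathcal F_\rho$ therefore does not vanish, even when $\sigma=0$.

Densities are extended by zero, so the distributional derivative of $f$ is the measure
$$df=f(0)\delta_0+f'(x)\,dx-f(1)\delta_1 .$$
Its total variation norm satisfies $\|df\|\le3M+2$. A check denotes reflection, as in $\check u(x)=u(-x)$. Positive constants $c,C$ may depend on $\rho,M,L,N$ and, unless stated otherwise, on $\sigma$.

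Regularity helps by limiting the variation that can follow the jump at zero.

**Proposition 1.** *Let $\rho<\infty$ and $f\in\mathcal F_\rho$. For every nonnegative nonincreasing function $u$ on $[0,\infty)$,*
$$\int_{(0,1]}u\,|df|\le(\rho-1)f(0)u(0)+C\int_0^\infty u(x)\,dx .$$
*For $f\in\mathcal L_\rho$, the same bound holds without the first term.*

This suggests why the ratio two matters. With two bids, a small ripple of frequency $k$ is visible to first order only through the Fourier transform of $f$ near $k$. At high frequencies, that transform normally comes from the jumps at the ends of the support. The upper jump can be canceled by a small oscillation, because (1) is weak where $1-F$ is small. Near zero, (1) rules out fast decreases. Canceling the lower jump then takes a second upward step of equal height, at distance $\pi/k$, and this doubles the density.

To construct estimators, let $D_i=V_{i1}-V_{i2}$ and fix a constant $\gamma\ge1$. Define
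$$A_0=f*\check f,\qquad A_1=(xf)*\check f,\qquad S=(\partial+\gamma)(w*\check w),$$
where $w(x)=(\mathbb Ee^{-2\gamma Z})^{1/2}e^{-\gamma x}f(x)$. The measure $\mathbb E[Y_i\mathbf 1\{D_i\in\cdot\}]$ has density $A_0$, $A_1$ or $w*\check w$ when $Y_i$ equals $1$, $V_{i1}$ or $e^{-\gamma(V_{i1}+V_{i2})}$, respectively.

Let $K$ be a smooth density supported on $[-1,1]$, and put $K_h=h^{-1}K(\cdot/h)$. We estimate these three functions by $n^{-1}\sum_iY_iK_h(\cdot-D_i)$. The first two, with $h=n^{-1/3}$, give $\hat A_0$ and $\hat A_1$. Applying $\partial+\gamma$ to the third, with $h=n^{-1/5}$, gives $\hat S$.

The estimator $\hat f^S_n$ is the first component of a pair in $\mathcal G\times\mathcal H_\sigma$ that minimizes $\|S-\hat S\|_1$ to within $1/n$. The estimator $\hat f^A_n$ is defined likewise from $\|A_0-\hat A_0\|_1+\|A_1-\hat A_1\|_1$. Measurable choices exist because $L^1$ is separable. These estimators serve to show that the lower bounds are attained, and they are not tuning-free.

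## 3 Asymptotic properties

### 3.1 Stability and rates of convergence

We first bound the distance between two densities by the distance between their observable features. Below the threshold, the bound is linear.

**Lemma 1.** *Let $\mathcal G=\mathcal F_\rho$ with $\rho<2$, or $\mathcal G=\mathcal L_\rho$ with $\rho<\infty$. If $\gamma$ is a sufficiently large constant, any two pairs $(f_1,H_1),(f_2,H_2)\in\mathcal G\times\mathcal H_\sigma$ satisfy $\|f_1-f_2\|_1\le C\|S_1-S_2\|_1$.*

In the other cases it is logarithmic, with exponent
$$p=4\ \text{ for }\mathcal G=\mathcal F_2,\qquad p=2\ \text{ for }\mathcal G=\mathcal D_\rho,\ \rho<\infty,\qquad p=1\ \text{ for }\mathcal G=\mathcal D_\infty. \tag{2}$$

**Lemma 2.** *Let $(\mathcal G,p)$ be as in (2). If $f,g\in\mathcal G$ and $\|A_0^f-A_0^g\|_1+\|A_1^f-A_1^g\|_1\le\varepsilon\le1/2$, then $\|f-g\|_1\le C(\log(1/\varepsilon))^{-p}$.*

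**Theorem 1 (Upper bounds).** *The following $L^1$ risk bounds hold uniformly over $H\in\mathcal H_\sigma$.*

1. *Over the classes of Lemma 1, with $\gamma$ as there, $\hat f_n^S$ has risk at most $Cn^{-1/5}$.*
2. *Over the classes in (2), $\hat f_n^A$ has risk at most $C(\log n)^{-p}$.*
3. *If $N\ge3$ and $\rho<\infty$, then $\mathcal R_n(\mathcal D_\rho)\le Cn^{-1/5}$.*
4. *$\mathcal R_n(\mathcal D_\infty)\le C(n^{-1/3}+\sigma)$, with $C$ independent of $\sigma$.*

### 3.2 Minimax optimality

The next theorem shows that the logarithms cannot be avoided.

**Theorem 2 (Indistinguishable densities).** *In each case below and for all large $n$, there are $f_+,f_-\in\mathcal G$ and a single $H\in\mathcal H_\sigma$ such that the two laws of the full sample are within $C/n$ in total variation, while $\int_{1/3}^{2/3}|f_+-f_-|\ge c\,r_n$.*

1. *$N=2$, $r_n=\sigma(\log n)^{-2}$, and $\mathcal G$ is $\mathcal F_\rho$ with $\rho>2$ or $\mathcal D_\rho$ with $\rho>1$. This case holds uniformly over $\sigma\in[1/n,1]$.*
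2. *$N=2$, $r_n=(\log n)^{-4}$, $\mathcal G=\mathcal F_2$, and $\sigma>0$ is fixed.*
3. *$N\ge2$, $r_n=(\log n)^{-1}$, $\mathcal G=\mathcal F_\infty$, and $\sigma>0$ is fixed.*

The densities are separated in the middle of the support, so restricting the loss to that region does not help. As usual in minimax arguments, they depend on $n$. They are continuously differentiable, but in the first two cases their derivatives have no common bound. The class used in Theorem 3 of Xie (2023) imposes no such bound either.

**Theorem 3 (Minimax rates).** *Fix $\sigma\in(0,1]$. If $N=2$, then*
$$\mathcal R_n(\mathcal F_\rho)\asymp\begin{cases}n^{-1/5},&1<\rho<2,\\ (\log n)^{-4},&\rho=2,\\ (\log n)^{-2},&2<\rho<\infty,\\ (\log n)^{-1},&\rho=\infty,\end{cases}$$
*while $\mathcal R_n(\mathcal L_\rho)\asymp n^{-1/5}$ and $\mathcal R_n(\mathcal D_\rho)\asymp(\log n)^{-2}$ for every $1<\rho<\infty$.*

*If $N\ge3$, then $\mathcal R_n(\mathcal F_\infty)\asymp(\log n)^{-1}$, and $c(n\log n)^{-1/5}\le\mathcal R_n(\mathcal F_\rho)\le Cn^{-1/5}$ for $1<\rho<\infty$.*

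*If instead $\sigma=0$, the classes $\mathcal F_\rho$, $\mathcal L_\rho$ and $\mathcal D_\rho$ all have risk of order $n^{-1/3}$.*

We can also let $\sigma=\sigma_n$ shrink. Since $\mathcal H_0\subset\mathcal H_\sigma$, Theorems 1–3 give, for $N=2$ and $\rho>2$,
$$c\Big(n^{-1/3}+\frac{\sigma_n}{\log^2n}\Big)\le\mathcal R_n(\mathcal F_\rho)\le C\big(n^{-1/3}+\sigma_n\big).$$
The upper bound comes from ignoring the heterogeneity. No correction for it can reduce the worst-case error by more than a factor of order $\log^2n$.

## 4 Conclusion

Over the classes studied here, Myerson regularity does not affect the $L^1$ rate in homogeneous auctions. With an additive auction effect and two bidders, it turns a logarithmic rate into a polynomial one exactly when the density ratio is bounded by a number below two. Beyond that point, a density bounded away from zero can still be estimated at a polynomial rate given a derivative bound or a third bid. For three or more bidders and finite $\rho$, our bounds leave a gap of $(\log n)^{1/5}$.

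## Appendix A. Technical proofs

We repeatedly use the bound $\|u-u(\cdot-t)\|_1\le|t|\,\|du\|$.

**Proof of Proposition 1.** We have $1/\rho\le f\le\rho$. On $[0,1/2]$, we have $1-F\ge1/(2\rho)$, so (1) gives $f'\ge-4\rho^3$. For $x\le1/2$, it follows that
$$|df|((0,x])\le f(x)-f(0)+8\rho^3x\le(\rho-1)f(0)+Cx .$$
The final bound extends to $x>1/2$ because $\|df\|\le3M+2$. For $f\in\mathcal L_\rho$, the bound is simply $Cx$. Integrate over the level sets of $u$. ∎

**Proof of Lemma 1.** Put $\kappa_j=(\mathbb E_{H_j}e^{-2\gamma Z})^{1/2}\in[1,e^\gamma]$ and
$$\mu_j=(\partial+\gamma)w_j=\kappa_je^{-\gamma x}df_j=\kappa_jf_j(0)(\delta_0+\nu_j).$$
Proposition 1 gives $\|\nu_j\|\le\rho-1+C/\gamma$ on $\mathcal F_\rho$, and $\|\nu_j\|\le C/\gamma$ on $\mathcal L_\rho$. Fix $\gamma$ so that this bound is below one. The Neumann series then gives a convolution inverse $\mu_j^{-1}$, supported on $[0,\infty)$, with norm at most $C$.

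Let $E(x)=e^{-\gamma x}\mathbf 1\{x>0\}$. Then $w_j=E*\mu_j$ and $S_j=\check E*\mu_j*\check\mu_j$. With $\alpha=\mu_1*\mu_2^{-1}$ and $\beta=\mu_2*\mu_1^{-1}$,
$$(S_1-S_2)*\mu_2^{-1}*\check\mu_1^{-1}=\check E*\alpha-\check E*\check\beta .$$
The last term vanishes on $(0,\infty)$. Hence $u=(\check E*\alpha)\mathbf 1_{(0,\infty)}$ satisfies $\|u\|_1\le C\|S_1-S_2\|_1$.

On $(-\infty,0)$, we have $\check E*\alpha=t\check E$ with $t=\int e^{-\gamma y}d\alpha(y)$. Thus $\check E*\alpha=t\check E+u$. Since $(\gamma-\partial)\check E=\delta_0$, we get $\alpha=t\delta_0+(\gamma-\partial)u$. Convolving with $w_2$ gives
$$w_1-tw_2=u*(\gamma-\partial)w_2 .$$
The measure $(\gamma-\partial)w_2$ has bounded norm. Multiplying by $e^{\gamma x}/\kappa_1$ on $[0,1]$ yields $\|f_1-t'f_2\|_1\le C\|S_1-S_2\|_1$ for a constant $t'$. Both densities integrate to one, so $|1-t'|$ obeys the same bound. ∎

Lemma 2 requires points at which the Laplace transform $\Phi(z)=\int e^{-zx}f(x)\,dx$ is not too small.

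**Lemma A.1.** *Let $(\mathcal G,p)$ be as in (2). There are $\kappa,C>0$ such that, for all large integers $m$, all $f\in\mathcal G$ and all real $s$ with $|s|\le\Omega:=\kappa m^p$,*
$$\max_{|z-is|\le m}|\Phi(z)|\ge e^{-Cm}.$$

**Proof.** For $p=1$, take $\kappa=1$ and use $\Phi(0)=1$.

Otherwise let $d=\lfloor m/2\rfloor$. Define the Fejér polynomial $Q$, of degree $d-1$, by
$$Q(\sin^2\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2=\Big(\frac1d\sum_{j=0}^{d-1}\cos\big((d-1-2j)\theta\big)\Big)^2 .$$
On $[0,1]$, we have $1-Cd^2y\le Q(y)\le(1+cd^2y)^{-1}$. This follows from the first expression when $d^2y\ge2$, and from the second when $d^2y\le2$. Put
$$P(x)=Q(1-e^{-x})^2=\sum_{j=0}^ma_je^{-jx}.$$
Then, for $0\le x\le1$,
$$\max\{0,1-Cm^2x\}\le P(x)\le\bar P(x):=(1+c_0m^2x)^{-2}.$$
A polynomial of degree at most $m$ that is bounded by one on $[0,1]$ has coefficients at most $C^m$. Hence $\sum_j|a_j|\le e^{Cm}$. Let $x_0=1/\Omega$, so that $\cos sx\ge1/2$ on $[0,x_0]$.

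For $p=2$ and small $\kappa$, the bounds $1/\rho\le f\le\rho$ give
$$\operatorname{Re}\sum_ja_j\Phi(j+is)=\int_0^1 P(x)\cos(sx)f(x)\,dx\ge\frac c{m^2}-\rho\int_{x_0}^\infty\bar P\ge\frac{c-C\kappa}{m^2}.$$
Choose $\kappa$ so that $c-C\kappa>0$. Then one of the values $|\Phi(j+is)|$ is at least $e^{-Cm}$.

For $p=4$, use $z\Phi(z)=\int e^{-zx}df$. On $(0,x_0]$, we have $f'\ge-32$. On $(x_0,1]$, apply Proposition 1 with $\rho=2$ and $u(x)=\bar P(\max\{x,x_0\})$. This gives
$$\operatorname{Re}\sum_ja_j(j+is)\Phi(j+is)=\int P(x)\cos(sx)\,df\ge f(0)\big(1-\bar P(x_0)\big)-Cx_0-\frac C{m^2}.$$
For large $m$, the first term on the right is at least $cm^2x_0=c/(\kappa m^2)$. If $\kappa$ is small, the whole expression is at least $m^{-2}$ for large $m$. Since $|j+is|\le Cm^4$, the claim follows. ∎

**Proof of Lemma 2.** We may assume that $\varepsilon$ is small. Let $\Phi,\Psi$ be the Laplace transforms of $f,g$, and put $W=\Psi'\Phi-\Phi'\Psi$. On the imaginary axis, $\Phi,\Psi,\Phi',\Psi'$ are bounded by one, and the transforms of $A_0^f,A_1^f$ are $|\Phi|^2,-\Phi'\bar\Phi$. The identity
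$$W\bar\Phi=\Psi'(|\Phi|^2-|\Psi|^2)+\Psi(\Psi'\bar\Psi-\Phi'\bar\Phi)$$
gives $|W\Phi|\le\varepsilon$ there. By symmetry, $|W\Psi|\le\varepsilon$. Since $|W|\le|\Phi|+|\Psi|$, we obtain $|W|^2\le2\varepsilon$ on the axis.

The functions $W$ and $e^{2z}W$ are bounded in the right and left half-planes, respectively. By the Phragmén–Lindelöf principle,
$$|W(z)|\le\sqrt{2\varepsilon}\,e^{2|\operatorname{Re}z|}. \tag{A.1}$$

We use Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form. Suppose that $G$ is holomorphic on $|z|\le2eR$ and $G(0)=1$. Then, for an absolute constant $C$,
$$\log|G(z)|\ge-C\log\max_{|\zeta|\le2eR}|G(\zeta)|$$
on $|z|\le R$, outside a family of discs whose radii sum to at most $R/16$.

For each integer $j$ with $|j|m\le\Omega$, Lemma A.1 gives a point $z_j$ within distance $m$ of $ijm$ with $|\Phi(z_j)|\ge e^{-Cm}$. Apply the theorem to $\Phi(z_j+\cdot)/\Phi(z_j)$ with $R=4m$, using $|\Phi(z)|\le e^{|\operatorname{Re}z|}$. The excluded discs have total diameter at most $m/2$. Hence some circle with center $ijm$ and radius in $[2m,3m]$ avoids them, and $|\Phi|\ge e^{-Cm}$ on that circle.

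Consecutive circles intersect, so their union is connected. Its length is $O(m^4)$. On the union, (A.1) gives
$$|(\Psi/\Phi)'|=|W|/|\Phi|^2\le\sqrt\varepsilon\,e^{Cm}.$$
There is therefore a single constant $t$ such that $|\Psi-t\Phi|\le\sqrt\varepsilon\,e^{Cm}$ on all the circles. The maximum principle extends this bound to their interiors. Evaluating at zero bounds $|1-t|$, and so
$$\sup_{|s|\le\Omega}|\Psi(is)-\Phi(is)|\le\sqrt\varepsilon\,e^{Cm}.$$
Take $m=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that the right side is at most $\varepsilon^{1/4}$.

Finally, choose a Schwartz kernel with integral one whose Fourier transform is supported on $[-1,1]$. Convolve $f-g$ with this kernel at bandwidth $1/\Omega$. The result is within $C/\Omega$ of $f-g$ in $L^1$, and is uniformly bounded by $C\Omega\varepsilon^{1/4}$. Since $f-g$ is supported on $[0,1]$, we get $\|f-g\|_1\le C/\Omega+C\Omega\varepsilon^{1/4}\le Cm^{-p}$. ∎

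**Proof of Theorem 1.** The functions $A_0,A_1,S$ have uniformly bounded variation, so their kernel estimators have $L^1$ bias $O(h)$. The weights $Y_i$ are bounded and the estimators are supported on $[-2,2]$. By Cauchy–Schwarz, the expected stochastic errors are $O((nh)^{-1/2})$ for $\hat A_0,\hat A_1$ and $O((nh^3)^{-1/2})$ for $\hat S$. The resulting risks are $O(n^{-1/3})$ and $O(n^{-1/5})$.

The distance between the fitted and true features is at most twice the estimation error plus $1/n$. Lemma 1 now gives part 1. For part 2, this distance is at most $n^{-1/6}$ except with probability $O(n^{-1/6})$, and Lemma 2 applies.

For part 3, put $h=n^{-1/5}$ and keep the auctions with $V_{i2}-V_{i1}>1-h$. This event has probability at least $h^2/(2\rho^2)$. It implies $X_{i1}<h$ and does not involve $X_{i3}$. Conditional on it, $V_{i3}-V_{i1}=X_{i3}-X_{i1}$ has a density within $Ch$ of $f$ in $L^1$. Except with exponentially small probability, at least $cnh^2$ auctions are kept. A kernel estimator based on them has risk at most $Ch+C(nh^3)^{-1/2}$.

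For part 4, the density of $V_{i1}$ is within $\sigma\|df\|$ of $f$ in $L^1$. Use a kernel estimator with bandwidth $n^{-1/3}$. ∎

We next build the two ends of the densities in Theorem 2. Fix an integer $m\ge2$, a length $0<\ell\le1/4$ and a frequency $k$, and put $\lambda=m^2/\ell$. Call a compactly supported real measure $\mu$ *silent* if
$$\int P(x)e^{ikx}\,d\mu(x)=0\quad\text{for every complex polynomial $P$ of degree less than $m$.}$$
Silence is preserved by translation and, on taking conjugates, by reflection.

For a polynomial $R$ of degree at most $3m$, with norms taken over $[0,\ell]$ and an absolute constant $C$,
$$\|R'\|_\infty\le C\lambda\|R\|_\infty,\qquad\|R'\|_1\le C\lambda\|R\|_1,\qquad\|R\|_\infty\le C\lambda\|R\|_1. \tag{A.2}$$
The first is Markov's inequality. The second is its $L^1$ version (Hille, Szegő and Tamarkin, 1937). The third follows from $\|R\|_\infty\le\|R\|_1/\ell+\|R'\|_1$.

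The next lemma turns approximate cancellation into exact cancellation by adding a nonnegative function.

**Lemma A.2.** *Let $k/\lambda$ exceed a large absolute constant. Let $\omega$ be a polynomial of degree at most $2m$ that is positive on $[0,\ell]$. Suppose that a real measure $\mu$ on $[0,\ell]$ satisfies*
$$\Big|\int Pe^{ikx}d\mu\Big|\le\tfrac1{10}\|\omega P\|_1\quad\text{whenever }\deg P<m. \tag{A.3}$$
*Then $\mu+\chi\,dx$ is silent for some continuous $\chi$ on $[0,\ell]$ such that $0\le\chi\le3\omega$, $\chi\ge\omega$ on $[0,\ell/2]$, and $\chi(\ell)=0$.*

**Proof.** Let $R=\omega P\mathbf 1_{[0,\ell]}$. By (A.2), $\|dR\|\le C\lambda\|R\|_1$. Integration by parts gives $|\int Re^{ikx}dx|\le\|R\|_1/20$.

Put $\|P\|_*=\int|\operatorname{Re}(Re^{ikx})|\,dx$. Shifting $x$ by $\pi/(2k)$ exchanges real and imaginary parts, with an error of at most $\pi\|dR\|/(2k)$. Hence
$$2\|P\|_*\ge\|R\|_1-\frac{\pi}{2k}\|dR\|\ge\frac45\|R\|_1 .$$
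It follows that the real-linear functional
$$r(P)=-\operatorname{Re}\int Pe^{ikx}(d\mu+2\omega\,dx)$$
satisfies $|r(P)|\le\|R\|_1/5\le\|P\|_*/2$.

Consider the functionals $P\mapsto\operatorname{Re}\int_0^\ell Pe^{ikx}(\chi-2\omega)\,dx$, where $\chi$ ranges over the continuous functions obeying the three stated constraints. They form a convex set in a finite-dimensional space. Every $u\omega$ with $u$ measurable and $|u|\le1$ is an $L^1$ limit of functions $\chi-2\omega$. By the Hahn–Banach theorem, the closure of the set therefore contains the unit ball dual to $\|\cdot\|_*$.

A finite-dimensional convex set contains the interior of its closure, so this set contains $r$. For the corresponding $\chi$, we have $\operatorname{Re}\int Pe^{ikx}(d\mu+\chi\,dx)=0$ for every $P$. Replacing $P$ by $iP$ gives the imaginary part. ∎

An *edge* is a $C^1$ function $B$ on $[0,\infty)$ that is constant on $[\ell,\infty)$, satisfies $B(0)=1$ and $\int|B'|\le2$, and makes $\delta_0+B'\,dx$ silent.

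**Lemma A.3.** *Let $0<\epsilon\le1/10$. There is $\Lambda=\Lambda(\epsilon)$ such that, for $k\ge\Lambda\lambda$, there exist*

*(a) an edge $U$ with $|U-1|\le7\epsilon$ and $|xU'(x)|\le3\epsilon$;*

*(b) a nondecreasing edge $B$ with $B\le2+7\epsilon$.*

*For $k\ge\Lambda\lambda^2$, there also exists*

*(c) an edge $B$ with $1-1/k\le B\le2-2/k$, $B'\ge-3/10$ and $3/2\le B(\ell)\le2-\ell/20$.*

**Proof.** Let $T_m$ be the Chebyshev polynomial, and define
$$q(y)=\frac1{1+y}\Big(1-\frac{T_m(1-2y/m^2)}{T_m(1+2/m^2)}\Big),\qquad\omega(x)=\epsilon\lambda\,q(\lambda x)^2 .$$
The bracket vanishes at $y=-1$, so $q$ is a polynomial of degree $m-1$. By convexity, $T_m(1+2/m^2)\ge3$. Thus $2/3\le(1+y)q(y)\le4/3$ on $[0,m^2]$. On $[0,\ell]$, we obtain
$$\int_0^\ell\omega\le2\epsilon,\qquad x\omega(x)\le\epsilon/2,\qquad\omega\le2\epsilon\lambda .$$
On $[0,1/\lambda]$, we also have $\omega\ge\epsilon\lambda/9$. Differentiating $P=(\omega P)/\omega$ and using (A.2) gives
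$$\sup_{[0,1/\lambda]}|P'|\le C\epsilon^{-1}\lambda\|\omega P\|_1 .$$

Suppose that $b$ is a continuous real function, depending only on $\epsilon$, with compact support in $(0,\infty)$ and $\int b(y)e^{iy}dy=-1$. Put $\mu=\delta_0+kb(kx)\,dx$. For large $\Lambda$, this measure is supported on $[0,1/\lambda]$, and
$$\Big|\int Pe^{ikx}d\mu\Big|=\Big|\int(P-P(0))e^{ikx}d\mu\Big|\le C_\epsilon\frac\lambda k\|\omega P\|_1 .$$
So (A.3) holds. With $\chi$ from Lemma A.2, extended by zero, it remains to choose $b$ in the function
$$x\mapsto1+\int_0^{kx}b+\int_0^x\chi .$$
Note that $\int\chi\le6\epsilon$ and $x\chi(x)\le3\epsilon/2$.

For (a), choose $J$ with $s_J=\sum_{j\le J}1/j\ge4/\epsilon$. Set
$$b(y)=-\frac{\cos y}{\pi js_J}\quad\text{on }[2\pi j-\pi/2,\ 2\pi j+3\pi/2],\qquad j=1,\dots,J,$$
and $b=0$ elsewhere. Then $\int be^{iy}dy=-1$, $\int|b|=4/\pi$, $|\int_0^yb|\le\epsilon$ and $|yb(y)|\le\epsilon$. These give the stated bounds.

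For (b), take $b\ge0$ symmetric about $\pi$ and normalized by $\int be^{iy}dy=-1$. If its support is short enough, then $\int b\le1+\epsilon$.

For (c), use the weight $\omega\equiv1/10$ instead. Let $\mu=\delta_0+\beta\,dx$, where $\beta\ge0$ is continuous, has integral $1-2/k$, and is supported within $k^{-2}$ of $\pi/k$. On this support, $|e^{ikx}+1|\le1/k$. By (A.2),
$$\Big|\int Pe^{ikx}d\mu\Big|\le\frac Ck\big(\|P\|_\infty+\|P'\|_\infty\big)\le\frac{C\lambda^2}k\|P\|_1 .$$
Apply Lemma A.2 to $-\mu$, and put $B(x)=1+\int_0^x(\beta-\chi)$. Then $B\le2-2/k$, $B'\ge-3/10$, $\int|B'|\le2$ and $B(\ell)\le2-\ell/20$. For $x\le\pi/k+k^{-2}$, we have $B\ge1-0.3x\ge1-1/k$. For larger $x$, we have $B\ge2-2/k-0.3\ell\ge3/2$. ∎

**Proof of Theorem 2.** Put $m=\lceil3\log n\rceil$. We use a standard cutoff. Let $\eta$ be the convolution of two uniform densities on $[-1/3,1/3]$ and $2m$ uniform densities on $[-1/(6m),1/(6m)]$. It is a symmetric log-concave $C^{2m}$ density with support $[-1,1]$. Placing each derivative on a separate factor gives
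$$\|\eta'\|_\infty\le5,\qquad\|\eta^{(j)}\|_\infty\le\tfrac32(6m)^j\quad(0\le j\le2m). \tag{A.4}$$
Let $H$ have density $\eta_\sigma=\sigma^{-1}\eta(\cdot/\sigma)$.

*Cases 1 and 2: construction.* Put $\ell=\sigma/400$, and take $U$ from Lemma A.3(a). Choose the remaining ingredients as follows, enlarging $\Lambda$ when necessary.

- For $\mathcal F_\rho$ with $\rho>2$, take $\epsilon$ small in terms of $\rho$, $k=\Lambda\lambda$, and $B$ from part (b).
- For $\mathcal D_\rho$ with $\rho>1$, choose $\epsilon$ and $k$ in the same way, and take $B=U$.
- For $\mathcal F_2$, take $\epsilon$ a small multiple of $\ell$, $k=\Lambda\lambda^2$, and $B$ from part (c).

Let $g(x)=\eta(6x-3)$, which is supported on $[1/3,2/3]$. On $[0,1]$, define
$$u_0(x)=\frac{B(x)U(1-x)}{U(\ell)},\qquad\Delta(x)=\frac{g(x)\sin(k(x-1/2))}{4k},\qquad f_\pm=\frac{u_0\pm\Delta}{\int_0^1 u_0}.$$
By symmetry, $\int\Delta=0$. Also, $|\Delta|\le1/k$ and $|\Delta'|\le1/2$.

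*Membership in the class.* Write $u=u_0\pm\Delta$. This function is $C^1$ on $[0,1]$. It equals $B$ on $[0,\ell]$ and $B(\ell)+O(\epsilon+1/k)$ on $[\ell,1]$. Its ratio is thus at most $2+O(\epsilon+1/k)$ in the first construction and $1+O(\epsilon+1/k)$ in the second. In the third, all its values lie in $[1-1/k,\,2-2/k]$, so the ratio is at most two.

In every construction, $0.9\le u\le2.1$ and $\int|u'|\le8$. Hence Assumption 2 holds.

In the first and third constructions, we must also check (1), which reads $2u^2+u'\int_x^1u\ge0$. On $[0,1-\ell]$, this follows from $u'\ge-1/2$. On $[1-\ell,1]$, it follows from $(1-x)|u'|\le C\epsilon$ and $\int_x^1u\le2.1(1-x)$.

*Separation.* Since $|\sin|\ge\sin^2$ and $\int g=1/6$, integration by parts gives
$$\int g(x)|\sin(k(x-1/2))|\,dx\ge\frac1{12}-\frac Ck .$$
Therefore $\int_{1/3}^{2/3}|f_+-f_-|\ge c/k\ge c\,r_n$.

*Indistinguishability.* Let $p_\pm$ be the joint densities of the two bids. The terms quadratic in $\Delta$ cancel in $p_+-p_-$. What remains is a bounded multiple of $I(v_1,v_2)+I(v_2,v_1)$, where
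$$I(v_1,v_2)=\int u_0(x)\Delta(x+v_1-v_2)\eta_\sigma(v_2-x)\,dx .$$
With $\Gamma(x)=g(x+v_1-v_2)\eta_\sigma(v_2-x)$, we have $|I|\le|\int u_0\Gamma e^{ikx}dx|$. Put $\tau=42m/\sigma$, so that $k\ge3\tau$. By (A.4), $\|\Gamma^{(j)}\|_\infty\le3\sigma^{-1}\tau^j$ for $j\le2m$.

Define $\Gamma_1=\sum_{j<m}(-1)^j\Gamma^{(j)}/(ik)^{j+1}$. Then
$$(e^{ikx}\Gamma_1)'=e^{ikx}\big(\Gamma-(-ik)^{-m}\Gamma^{(m)}\big).$$
Integration by parts gives
$$\Big|\int u_0\Gamma e^{ikx}dx\Big|\le\Big|\int\Gamma_1e^{ikx}\,du_0\Big|+C\sigma^{-1}3^{-m}.$$

The measure $du_0$, including its endpoint atoms, is the sum of two silent measures of bounded norm. They are supported on $[0,\ell]$ and $[1-\ell,1]$. On each interval, we may subtract from $\Gamma_1$ its Taylor polynomial of degree $m-1$. The remainder is at most
$$C\sigma^{-1}\frac{(\tau\ell)^m}{m!}\le C\sigma^{-1}\Big(\frac{42e}{400}\Big)^m\le C\sigma^{-1}e^{-m}.$$
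The constants here do not depend on $\sigma$. Bids lie in $[-1,2]$, so $\|p_+-p_-\|_1\le C\sigma^{-1}n^{-3}$. For $\sigma\ge1/n$, the laws of $n$ auctions are within $C/n$ in total variation.

*Case 3.* Now let $g(x)=2\eta(2x-1)$, and put
$$f_\pm(x)=g(x)\Big(1\pm\frac{\sin(k(x-1/2))}{4k}\Big),\qquad k=\Lambda m,$$
where $\Lambda$ is large in terms of $N$ and $\sigma$. These are densities by symmetry. Since $g$ is unimodal and at most $3$, they satisfy $\int|f_\pm'|\le10$. Since $\int_{1/3}^{2/3}g\ge1/3$, they are separated by $c/k$ as before.

Let $r(x)=g(x)/\int_x^1g$ be the hazard rate of $g$. It is nondecreasing by log-concavity, so $g'/g\ge-r$. For large $k$,
$$\frac{2f_\pm}{1-F_\pm}+\frac{f_\pm'}{f_\pm}\ge\frac32r+\frac{g'}g-\frac12 .$$
The right side is nonnegative in each of three cases.

- If $x\ge1/2$, then $r\ge2g(1/2)\ge2$.
- If $x<1/2$ and $g(x)\ge1/2$, then $g'\ge0$ and $r\ge1/2$.
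- If $x<1/2$ and $g(x)<1/2$, then concavity of $\log g$ gives $g'/g\ge2\log2$.

Thus $f_\pm\in\mathcal F_\infty$.

The difference of the joint densities of $N$ bids is the integral over $z$ of $\eta_\sigma(z)\prod_jg(v_j-z)$ times a trigonometric polynomial in $kz$. This polynomial has degree at most $N$ and bounded coefficients. It changes sign under $z\mapsto z+\pi/k$, so it has no constant term. Integrating by parts $m$ times and using (A.4) bounds the difference by $C(Cm/k)^m\le Ce^{-m}$. The total variation bound follows as before. ∎

**Proof of Theorem 3.** Theorem 1 gives all the upper bounds. Le Cam's two-point inequality bounds the risk below by $\frac12\|f_+-f_-\|_1(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the sample laws. Theorem 2 therefore gives the logarithmic lower bounds.

For the polynomial lower bounds, divide $[1/3,2/3]$ into intervals $I_j=[x_j,x_j+h]$. Fix a nonzero $C^1$ function $\xi$ supported in $(0,1)$, with $\int\xi=0$ and $|\xi'|\le1/2$. On $[0,1]$, put
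$$\xi_j(x)=h\,\xi\big((x-x_j)/h\big),\qquad f_\theta=1+\sum_j\theta_j\xi_j,\qquad\theta_j\in\{-1,1\}.$$
For small $h$, every $f_\theta$ belongs to $\mathcal F_\rho\cap\mathcal L_\rho$. Suppose that changing one sign changes the law of a single auction by at most $1/n$ in $\chi^2$ divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk at least $ch$. If $Z=0$, the divergence is $O(h^3)$, which yields the rate $n^{-1/3}$.

For $\sigma>0$, let $Z$ have density $\zeta(z)\propto(\sigma^2-z^2)_+^2$. This density is Lipschitz and has finite Fisher information. For $v\in[-1,2]^N$, put
$$z_-=\max_lv_l-1,\qquad z_+=\min_lv_l,\qquad t=z_+-z_-,\qquad a(v)=\int_{z_-}^{z_+}\zeta .$$
Only points with $t>0$ and $a(v)>0$ matter. The joint density of the bids is at least $c\,a(v)$. The Lipschitz property gives $a(v)\ge c\,t\,\zeta(z_\pm)^2$.

Changing $\theta_j$ changes the joint density by a sum of $N$ terms of the form
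$$J_l(v)=\int_{z_-}^{z_+}\xi_j(v_l-z)G(z)\zeta(z)\,dz,$$
where $G$ and $G'$ are uniformly bounded on $[z_-,z_+]$. It suffices to bound $\int J_l^2/a\,dv$. The primitive of $\xi_j$ is $O(h^2)$ and is supported on $I_j$. Integration by parts gives
$$|J_l|\le Ch^2\Big[\sum_\pm\zeta(z_\pm)\mathbf 1\{v_l-z_\pm\in I_j\}+\int_{z_-}^{z_+}(\zeta+|\zeta'|)\mathbf 1\{v_l-z\in I_j\}\,dz\Big].$$
By Cauchy–Schwarz and finite Fisher information, the integral term contributes $O(h^5)$.

Let $\mathcal E$ be the set of $v$ for which $v_l-z_-$ or $v_l-z_+$ is within $h$ of $I_j$, and assume $h\le1/12$. If $v_l$ is the smallest or largest coordinate, then on $\mathcal E$ the length $t$ is at least $1/4$ and is confined to an interval of length $3h$. Otherwise the other coordinates determine $z_\pm$, and $v_l$ is confined to a set of length $6h$. Consequently $\mathcal E\cap\{0<t\le s\}$ has measure at most $Chs$ for $0<s\le1$.

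On $\{t\ge h\}$, the boundary terms contribute at most
$$Ch^4\int_{\mathcal E\cap\{t\ge h\}}\frac{dv}t .$$
This is $O(h^5)$ if $N=2$, since then $t\ge1/4$ on $\mathcal E$. For $N\ge3$, it is $O(h^5\log(1/h))$.

On $\{t<h\}$, the term $J_l$ vanishes outside $\mathcal E$, and $J_l^2/a\le Ch^2a\le Ch^3$. This region contributes $O(h^5)$.

We may therefore take $h\asymp n^{-1/5}$ if $N=2$, and $h\asymp(n\log n)^{-1/5}$ if $N\ge3$. ∎
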